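\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amsfonts,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vp}{\varepsilon}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Creating stable phase retrieval by perturbing a frame}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Perturbation theorems for phase retrieval bound how much stability a frame can lose when its vectors are moved. We ask how much stability can always be gained. Let $m=2n-2+k$ in the real case and $m=4n-5+k$ in the complex case, where $k\geq1$. We prove that every frame $(x_j)_{j=1}^m$ of an $n$-dimensional Hilbert space has a perturbation with $\sum\|x_j-y_j\|^2<\vp$ which does $K(m/k)^32^{m/k}\sqrt{n/\vp}$-stable phase retrieval, where $K$ is universal. We also construct Parseval frames for which no small perturbation does substantially better. Thus the factor $\sqrt{n/\vp}$, the exponent $m/k$, and the base $2$ are optimal over both fields.
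\end{abstract}

\maketitle

\section{Introduction}

A frame describes a vector by a redundant list of linear measurements. With enough redundancy, the vector may be determined up to a global phase by the magnitudes of these measurements alone. To make this precise, let $\F$ be $\R$ or $\C$ and let $n\geq2$. The {\em analysis operator} of $X=(x_j)_{j=1}^m\subseteq\F^n$ is $\Theta_Xx=(\langle x,x_j\rangle)_{j=1}^m$. The family $X$ is a {\em frame} if $\Theta_X$ is injective and a {\em Parseval frame} if $\Theta_X$ is an isometry. It does {\em phase retrieval} if $|\Theta_Xx|=|\Theta_Xy|$ forces $x=\lambda y$ with $|\lambda|=1$, and it does {\em $C$-stable phase retrieval} if
\begin{equation}\label{E:stable}
\min_{|\lambda|=1}\|x-\lambda y\|\leq C\big\||\Theta_Xx|-|\Theta_Xy|\big\|\qquad\textrm{for all }x,y\in\F^n.
\end{equation}

Balan \cite{B} proved that phase retrieval survives small perturbations. Alharbi, Freeman, Ghoreishi, Lois, and Sebastian estimated the resulting loss in \eqref{E:stable}.

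\begin{thm}[\cite{AFGLS}]
Suppose that $(x_j)_{j=1}^m\subseteq\F^n$ does $C$-stable phase retrieval and that $\|\Theta_X\|^2\leq B$. If $\sum\|x_j-y_j\|^2<\vp<2^{-4}C^{-4}B^{-1}$, then $(y_j)_{j=1}^m$ does $C(1-4C^2\sqrt{\vp B})^{-1/2}$-stable phase retrieval.
\end{thm}

We ask the opposite question. Suppose that we are given an arbitrary frame, which may fail phase retrieval, and that we may choose any perturbation with $\sum\|x_j-y_j\|^2<\vp$. What stability constant can we be sure of reaching?

Throughout the paper we set
\begin{equation}\label{E:dkr}
d=\begin{cases}2n-2&\textrm{if }\F=\R,\\ 4n-5&\textrm{if }\F=\C,\end{cases}\qquad\quad k=m-d,\qquad\quad r=\frac mk,
\end{equation}
and we assume that $k\geq1$. Generic frames then do phase retrieval \cite{BCE}\cite{CEHV}, so some finite constant can be reached. Our first theorem gives a constant which does not depend on the initial frame or on its frame bounds.

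\begin{thm}\label{T:upper}
There is a universal constant $K$ with the following property. For all $X=(x_j)_{j=1}^m\subseteq\F^n$ and $\vp>0$ there is a frame $Y=(y_j)_{j=1}^m$ with $\sum\|x_j-y_j\|^2<\vp$ which does $C$-stable phase retrieval for
$$C=Kr^32^r\sqrt{n/\vp}.$$
Moreover, $\|\Theta_X-\Theta_Y\|<\sqrt{\vp/n}$. If $X$ is Parseval and $\vp\leq n$, then $Y$ may be chosen to be Parseval.
\end{thm}

The perturbation in Theorem \ref{T:upper} is random and makes no use of the structure of $X$. One might expect that a carefully designed perturbation could avoid the factor $2^r$. Our second theorem shows that it cannot.

\begin{thm}\label{T:lower}
There is a universal constant $K$ with the following property. For all $n\geq2$ and $m>d$ there are a Parseval frame $(x_j)_{j=1}^m$ of $\F^n$ and $\vp_0>0$ such that, if $\sum\|x_j-y_j\|^2<\vp\leq\vp_0$ and $(y_j)_{j=1}^m$ does $C$-stable phase retrieval, then
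$$C\geq 2^{\,r-K\sqrt{r\log(2r)}}\sqrt{n/\vp}.$$
\end{thm}

Let $\kappa_\F(m,n)$ be the infimum of all $\kappa$ such that, for every $\vp>0$, every frame of $m$ vectors in $\F^n$ has a perturbation with $\sum\|x_j-y_j\|^2<\vp$ which does $\kappa\sqrt{n/\vp}$-stable phase retrieval. The two theorems immediately give the following answer to our question.

\begin{cor}
Uniformly in $n\geq2$ and $m>d$, we have that
$$\log_2\kappa_\F(m,n)=r+O\big(\sqrt{r\log(2r)}\big).$$
In particular, $\kappa_\R(2n-1,n)=4^{n+o(n)}$ and $\kappa_\C(4n-4,n)=16^{n+o(n)}$. A sequence $\kappa_\F(m_n,n)$ is bounded if and only if $\liminf m_n/n>2$ when $\F=\R$, and if and only if $\liminf m_n/n>4$ when $\F=\C$.
\end{cor}

The closest earlier results concern frames with independent, identically distributed entries, which we may view as particular perturbations of the zero family. Real Gaussian frames are uniformly stable at each fixed redundancy above $2$ \cite{BW}\cite{BCMN}. The factor $2^r$ already appears in \cite[Theorem 20]{BCMN}, where it comes from a union bound over partitions of the frame. Complex Gaussian frames are uniformly stable at sufficiently large redundancy; see \cite{XXX} for the sharp limiting constant. Shmalo \cite{S} and H\"aggblom \cite{H} showed that the stability constant of a real Gaussian frame with $m=2n-1$ is $4^{n+o(n)}$. Wen, H\"aggblom, and Yang \cite{WHY} obtained $4^{(1+o(1))n/k}$ for real centered sub-Gaussian entries with bounded density when $k\log n=o(n)$. Theorem \ref{T:upper} allows an arbitrary initial frame, and it covers every $m\geq4n-4$ in the complex case, where partitions no longer characterize phase retrieval. The lower bounds just cited hold for a typical random frame, whereas Theorem \ref{T:lower} holds for every small perturbation of the frame that we construct.

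In Section \ref{S:upper} we prove Theorem \ref{T:upper} by placing the frames which fail phase retrieval in a variety of codimension $k$ and degree at most $2^m\binom mk$. In Section \ref{S:lower} we prove Theorem \ref{T:lower}. We construct $d$ vectors which fail to distinguish exponentially many pairs of signals. These pairs persist under perturbation and approximate a lattice. Dirichlet's box principle then shows that the remaining $k$ vectors almost fail to distinguish one of the pairs, however they are chosen. The main difficulty is to obtain the base $2$ over $\C$, which we do by degenerating a complex system of equations into a chain of independent real systems.

We do not determine the order of $\log_2\kappa_\F(m,n)-r$. The number $\vp_0$ depends on $m$ and $n$, although rescaling gives a tight frame which works for any prescribed $\vp$. Our examples have vectors of very different lengths, and it would be interesting to know whether equal norm Parseval frames are easier to improve.

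\section{Random perturbations of frames}\label{S:upper}

Let $L(X)$ be the reciprocal of the least constant in \eqref{E:stable}, with $L(X)=0$ if there is none. As in \cite{AFGLS}, we use the reduction to orthogonal pairs.

\begin{lem}[\cite{AAFG}]\label{L:ortho}
$L(X)$ is the minimum of $\||\Theta_Xx|-|\Theta_Xy|\|$ over all $x,y\in\F^n$ with $\langle x,y\rangle=0$ and $\|x\|^2+\|y\|^2=1$.
\end{lem}

Let $\beta=\dim_\R\F$. Using real coordinates, we identify $(\F^n)^m$ with $\R^{\beta nm}\subseteq\C^{\beta nm}$. The variety in the next lemma is the one used in \cite{CEHV} to prove generic injectivity. We need a bound on its degree.

\begin{lem}\label{L:variety}
There is an algebraic set $\Sigma\subseteq\C^{\beta nm}$ of pure codimension $k$ and degree at most $2^m\binom mk$ which contains every $X\in(\F^n)^m$ that fails phase retrieval.
\end{lem}

\begin{proof}
Let $\mathcal M$ be the space of complex $n\times n$ matrices, which we require to be symmetric if $\F=\R$. The matrices of rank at most $2$ form an irreducible projective variety $\mathcal D\subseteq\mathbb P(\mathcal M)$ of dimension $d$. For nonzero $Q\in\mathcal M$, the expression $z^*Qz$ is a nonzero quadratic form in the real coordinates of $z\in\F^n$. Let $q(Q,\cdot)$ be its polynomial extension to $\C^{\beta n}$, and set
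$$W=\{([Q],z_1,\dots,z_m)\in\mathcal D\times\C^{\beta nm}:q(Q,z_j)=0\textrm{ for all }j\}.$$
The projection $\Sigma$ of $W$ to $\C^{\beta nm}$ is an algebraic set. Taking $Q=xx^*-yy^*$ shows that it contains every family which fails phase retrieval. Each fiber of $W$ over $\mathcal D$ has codimension $m$, so $\dim\Sigma\leq\dim W=\beta nm-k$.

Let $\mathcal Z\subseteq(\mathcal M^*)^m$ consist of the $m$-tuples of linear forms with a common zero in $\mathcal D$. It is closed and irreducible, being the projection of a vector bundle over $\mathcal D$. Any $d$ linear forms have a common zero in $\mathcal D$, so $\mathcal Z$ has codimension at most $k$. As $\Sigma$ is the preimage of $\mathcal Z$ under a polynomial map between affine spaces, each of its components has codimension at most $k$. Hence $\Sigma$ has pure codimension $k$.

There is a polynomial map $Q:\C^d\to\mathcal M\setminus\{0\}$ of degree at most $2$ which parametrizes a set containing a dense open subset of $\mathcal D$. For $\F=\R$ use $uv^T+vu^T$ with $u_1=v_1=1$. For $\F=\C$ use $\left(\begin{smallmatrix}I_2\\ A\end{smallmatrix}\right)B$, where $A$ is $(n-2)\times2$, $B$ is $2\times n$, and $B_{11}=1$. Let $\Lambda$ be a generic affine $k$-plane in $\C^{\beta nm}$. The part of $W$ lying over the complement of the open subset has dimension less than $\beta nm-k$, so its projection misses $\Lambda$. Thus every point of $\Sigma\cap\Lambda$ comes from a solution of
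$$q(Q(\theta),z_j)=0\quad(1\leq j\leq m),\qquad(\theta,z)\in\C^d\times\Lambda.$$
Without the restriction $z\in\Lambda$ the solution set has dimension $\beta nm-k$, so for generic $\Lambda$ there are finitely many solutions. The equations have bidegree at most $(2,2)$. By the multihomogeneous B\'ezout theorem \cite{MS}, the number of solutions is at most the coefficient of $a^db^k$ in $(2a+2b)^m$, which is $2^m\binom mk$.
\end{proof}

Bounding condition numbers by volumes of neighborhoods of varieties is a well known method \cite{D}\cite{BCL}\cite{Lo}. We adapt the complex argument to a real random point. We use two classical facts about an algebraic set $V\subseteq\C^N$ of pure dimension $\ell$ \cite{Ch}. By Lelong's inequality, a ball centered on $V$ contains at least as much $2\ell$-dimensional volume of $V$ as a ball of the same radius in $\C^\ell$. By Wirtinger's formula, the volume form of $V$ is the sum of the pullbacks of Lebesgue measure under the $\binom N\ell$ coordinate projections onto $\C^\ell$.

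\begin{lem}\label{L:tube}
Let $V\subseteq\C^N$ be an algebraic set of pure codimension $k<N$ and degree at most $\Delta$. If $s$ is uniformly distributed in $[-\frac12,\frac12]^N$ and $\delta>0$, then
$$\Prob(\dist(s,V)\leq\delta)\leq\Delta\binom Nk\Big(\frac{14\sqrt N\,\delta}{k}\Big)^k.$$
\end{lem}

\begin{proof}
Let $\ell=N-k$ and $\rho=\sqrt N\delta/k$, and define $f(z)=(\pi\rho^2)^{-N}\E\, e^{-\|z-s\|^2/\rho^2}$ on $\C^N$. This is a product of $N$ probability densities on $\C$, each bounded by $(\sqrt\pi\rho)^{-1}$. Almost every fiber of a coordinate projection $V\to\C^\ell$ has at most $\Delta$ points. Wirtinger's formula and a change of variables therefore give
\begin{equation}\label{E:wirt}
\int_Vf\leq\Delta\binom Nk(\sqrt\pi\rho)^{-k}.
\end{equation}
Suppose that $a\in V$ and $\|a-s\|\leq\delta$. Then $\|z-s\|^2\leq(1+k/\ell)\|z-a\|^2+N\delta^2/k$ for all $z$. By Lelong's inequality,
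$$\int_Ve^{-\|z-s\|^2/\rho^2}\geq e^{-k}\Big(\frac{\pi\rho^2}{1+k/\ell}\Big)^\ell\geq e^{-2k}(\pi\rho^2)^\ell.$$
Hence $\int_Vf\geq e^{-2k}(\pi\rho^2)^{-k}\Prob(\dist(s,V)\leq\delta)$. Compare this with \eqref{E:wirt} and use $e^2\sqrt\pi<14$.
\end{proof}

Applying Lemma \ref{L:tube} directly to $\Sigma$ would lose a power of $n$. To avoid this, we move each vector in its own random affine subspace of dimension at most $4$. A random vector or matrix over $\F$ is {\em standard Gaussian} if its real coordinates are independent $N(0,1)$ variables.

\begin{prop}\label{P:tail}
Let $(x_j)_{j=1}^m\subseteq\F^n$. Let $h_j\in\F^n$ and $G_j\in\F^{n\times4}$ be standard Gaussian, let the real coordinates of $s_j\in\F^4$ be uniform in $[-\frac12,\frac12]$, and let all of these be independent. If $y_j=x_j+h_j+G_js_j$, then for all $\tau>0$,
$$\Prob\big(L(Y)\leq\tau\big)\leq2\Big(\frac{10^4r^32^r\tau}{\sqrt m}\Big)^k.$$
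\end{prop}

\begin{proof}
Let $N=4\beta m$. In real coordinates $Y=X+h+Gs$, where $s\in\R^N$ and $G$ is a real linear map. Set
$$V=\{z\in\C^N:X+h+Gz\in\Sigma\}.$$
For fixed $G$, the complex pairs $(h,z)$ satisfying this condition form a set isomorphic to $\Sigma\times\C^N$. By the theorem on dimensions of fibers, $V$ is empty or has pure codimension $k$ for all $h$ outside a proper algebraic set, and hence for almost every real $h$. B\'ezout's inequality gives $\deg V\leq\deg\Sigma$. Note that $V$ is independent of $s$.

We claim that
\begin{equation}\label{E:claim}
\Prob\big(\dist(s,V)\leq4L(Y)\,\big|\,s,Y\big)\geq\tfrac12.
\end{equation}
Condition on $s$ and $Y$. By Lemma \ref{L:ortho} there are orthonormal vectors $e,e'$ and numbers $\alpha\geq\alpha'\geq0$ with $\alpha^2+\alpha'^2=1$ such that
$$\sum_{j=1}^m\delta_j^2=L(Y)^2,\qquad\textrm{where }\delta_j=\big|\alpha|\langle y_j,e\rangle|-\alpha'|\langle y_j,e'\rangle|\big|.$$
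The conditioning fixes the $n\times5$ matrix $(h_j\ G_j)$ on the vector $(1,s_j)$ and leaves it standard Gaussian on the orthogonal complement. Thus $\xi_j=G_j^*e$ and $\xi_j'=G_j^*e'$ are conditionally independent Gaussian vectors, possibly not centered. For each unit vector $w\in\F^4$, the variance of $\re\langle\xi_j,w\rangle$ is
$$1-\frac{|\langle w,s_j\rangle|^2}{1+\|s_j\|^2}\geq\frac1{1+\|s_j\|^2}\geq\frac13.$$
Let $D_j=\dist(\xi_j,\F\xi_j')$. If $g$ is standard Gaussian in $\R^3$, then $\E\|c+g\|^{-2}\leq\E\|g\|^{-2}=1$ for every $c\in\R^3$. Given $\xi_j'$, the projection of $\xi_j$ onto a real three-dimensional subspace orthogonal to $\F\xi_j'$ is distributed as $g/\sqrt3$ plus an independent vector. Hence $\E D_j^{-2}\leq3$.

Choose scalars $c_j$ with $|c_j|=\delta_j/\alpha\leq\sqrt2\delta_j$ and $\alpha|\langle y_j,e\rangle+c_j|=\alpha'|\langle y_j,e'\rangle|$. There is $w_j\in\F^4$ with
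$$\langle w_j,\xi_j\rangle=c_j,\qquad\langle w_j,\xi_j'\rangle=0,\qquad\|w_j\|=|c_j|/D_j.$$
The family $(y_j+G_jw_j)_{j=1}^m$ does not distinguish $\alpha e$ from $\alpha'e'$, so $(s_j+w_j)_{j=1}^m\in V$. As $\E\sum\|w_j\|^2\leq6L(Y)^2$, Markov's inequality proves \eqref{E:claim}.

Combining \eqref{E:claim} with Lemmas \ref{L:variety} and \ref{L:tube}, we obtain
\begin{align*}
\Prob(L(Y)\leq\tau)&\leq2\Prob(\dist(s,V)\leq4\tau)\\
&\leq2\cdot2^m\binom mk\binom{8m}k\Big(\frac{56\sqrt{8m}\,\tau}k\Big)^k&&\textrm{as }N\leq8m,\\
&\leq2\Big(2^r\cdot er\cdot8er\cdot\frac{56\sqrt8\,r\tau}{\sqrt m}\Big)^k&&\textrm{as }m=rk.
\end{align*}
The numerical factor $8e^2\cdot56\sqrt8$ is less than $10^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:upper}]
Take $Y$ as in Proposition \ref{P:tail}. Given $s$, the matrix $\Theta_Y-\Theta_X$ is a diagonal matrix of norm at most $\sqrt3$ times a standard Gaussian matrix. A real standard Gaussian $m\times n$ matrix has expected norm at most $\sqrt m+\sqrt n$ \cite{V}, so $\E\|\Theta_Y-\Theta_X\|\leq4\sqrt{3m}<7\sqrt m$. The two inequalities
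$$\|\Theta_Y-\Theta_X\|\leq14\sqrt m\qquad\textrm{and}\qquad L(Y)\geq\frac{\sqrt m}{8\cdot10^4r^32^r}$$
thus hold with probability at least $1/2$ and $3/4$ respectively, and so some $Y$ satisfies both. Let $\eta=\frac13\sqrt{\vp/n}$. Applying this to $(14\sqrt m/\eta)X$ and scaling back gives a frame $Y$ with
$$\|\Theta_Y-\Theta_X\|\leq\eta\qquad\textrm{and}\qquad L(Y)\geq\frac{\eta}{2\cdot10^6r^32^r}.$$
As $\sum\|x_j-y_j\|^2\leq n\|\Theta_X-\Theta_Y\|^2$, this proves the first two assertions.

Suppose that $X$ is Parseval and $\vp\leq n$. The singular values of $\Theta_Y$ lie in $[1-\eta,1+\eta]$, and $\eta\leq1/3$. For $S=\Theta_Y^*\Theta_Y$, the frame $Y'=(S^{-1/2}y_j)_{j=1}^m$ is Parseval and satisfies $\|\Theta_{Y'}-\Theta_X\|\leq2\eta$ and $L(Y')\geq L(Y)/(1+\eta)$.
\end{proof}

\section{Frames which resist perturbation}\label{S:lower}

For the construction it is convenient to regard frame vectors as linear functionals. Given $u,v\in\F^n$ and a functional $f$, we write
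$$[f]=\re\big(f(u)\overline{f(v)}\big)=\tfrac14\big(|f(u+v)|^2-|f(u-v)|^2\big).$$
Let $t_1,t_2$ be the first two coordinate functionals. Let $\mathcal P_n$ be the real affine space of pairs $(u,v)$ with
$$t_1(u)=t_2(v)=1\qquad\textrm{and}\qquad t_2(u)=t_1(v)=0.$$
It has dimension $2\beta(n-2)$. A {\em system} on $\F^n$ is a list of $2\beta(n-2)$ functionals. A {\em regular solution} is a point of $\mathcal P_n$ where all the corresponding functions $[f]$ vanish and their Jacobian is invertible. By the implicit function theorem, a regular zero of a square system of real quadratic equations moves continuously, and stays regular, under small changes of the coefficients. We will apply this several times, always to finitely many zeros at once.

We begin with a set of numbers which has many subset sums. The doubling argument in the proof is a standard one in the spirit of Erd\H os and R\'enyi \cite{ER}.

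\begin{lem}\label{L:sums}
Let $a\in\N$, $b=a+2\lceil\log_2(8a^2)\rceil$, and $M=4^{a-1}$. There are distinct real numbers $\tau_1,\dots,\tau_{2b}$ such that every integer in $[-M,M]$ equals $\sum_{\nu\in S}\tau_\nu$ for some set $S$ with $|S|=b$.
\end{lem}

\begin{proof}
Let $q=4^a$ and $h=\lceil\log_2(8a^2)\rceil$. The set $A_0$ of sums of $a$ distinct elements of $\{1,2,4,\dots,2^{2a-1}\}$ lies in $[0,q)$ and has $\binom{2a}a\geq q/(3a)$ elements. If $A\subseteq\Z/q\Z$ misses a proportion $\mu$ of the residues, then by averaging there is $g\in\{1,\dots,q\}$ such that $A\cup(A+g)$ misses a proportion at most $\mu^2$. Starting from $A_0$, choose $g_1,\dots,g_h$ in this way. The proportion finally missed is at most $\exp(-2^h/(3a))<1/q$, and hence is zero.

Set $g_{h+1}=\dots=g_{2h}=-q$. Then every integer in $[0,q)$ is an element of $A_0$ plus a subset sum of $g_1,\dots,g_{2h}$. To the $2a$ powers of two we adjoin pairs $\sigma_l,\sigma_l+g_l$ for $1\leq l\leq2h$, choosing the $\sigma_l$ so that all $2b$ numbers are distinct. Selecting $a$ powers of two and one member of each pair produces every element of $\sum_l\sigma_l+\{0,\dots,q-1\}$. As $2M+1\leq q$, a common translation of the $2b$ numbers completes the proof.
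\end{proof}

The next lemma realizes all of these subset sums in $p$ independent blocks. Over either field it uses about $2b$ functionals for each block, and each block has $\binom{2b}b$ solutions. This is the source of the base $2$.

\begin{lem}\label{L:blocks}
Let $\tau_1,\dots,\tau_{2b}$ be distinct real numbers and let $p\in\N$, with $p$ odd if $\F=\C$. Set
\begin{equation}\label{E:n0}
n_0=2+bp\quad\textrm{if }\F=\R,\qquad\quad n_0=2+b(p+1)/2\quad\textrm{if }\F=\C.
\end{equation}
For every $\eta>0$ there are a system on $\F^{n_0}$ and functionals $\Lambda_1,\dots,\Lambda_p$ with the following property. For all $b$-element sets $S_1,\dots,S_p\subseteq\{1,\dots,2b\}$, the system has a regular solution $(u,v)$ with
$$\Big|\re\Lambda_l(v)-\sum_{\nu\in S_l}\tau_\nu\Big|<\eta\qquad\textrm{for all }1\leq l\leq p.$$
\end{lem}

\begin{proof}
For $U\in\F^b$ let $\ell_\tau(U)=U_1\tau^{b-1}+\dots+U_b$ and $P_U(\tau)=\tau^b+\ell_\tau(U)$. Consider the equations
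\begin{equation}\label{E:block}
P_U(\tau_\nu)P_V(\tau_\nu)=0\quad(1\leq\nu\leq2b),\qquad U,V\in\R^b.
\end{equation}
For each $b$-element set $S$ there is a solution in which $P_V$ has the roots $(\tau_\nu)_{\nu\in S}$ and $P_U$ has the remaining roots. It satisfies $-V_1=\sum_{\nu\in S}\tau_\nu$. Up to nonzero row factors, its Jacobian consists of two Vandermonde blocks and is therefore invertible.

Divide the last $n_0-2$ coordinates into blocks of length $b$, and let $\ell^\alpha_\tau$ be $\ell_\tau$ applied to block $\alpha$. If $\F=\R$, then the functionals $\ell^\alpha_\tau+\tau^b(t_1+t_2)$, for $1\leq\alpha\leq p$ and $\tau\in\{\tau_1,\dots,\tau_{2b}\}$, give $p$ independent copies of \eqref{E:block}. We take $\Lambda_\alpha$ to be the negative of the first coordinate of block $\alpha$.

Now let $\F=\C$, so that there are $B=(p+1)/2$ blocks. For $T>1$ we write the blocks of $u$ and $v$ as
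$$u^\alpha=U^\alpha+iT^{2\alpha}\widetilde U^\alpha,\qquad v^\alpha=V^\alpha+iT^{-2\alpha-1}\widetilde V^\alpha,$$
and we use $U^\alpha,\widetilde U^\alpha,V^\alpha,\widetilde V^\alpha\in\R^b$ as coordinates on $\mathcal P_{n_0}$. The functional
$$f^\alpha_\tau=\ell^\alpha_\tau+\tau^b\big((1+iT^{2\alpha})t_1+(1+iT^{-2\alpha-1})t_2\big)$$
satisfies
$$f^\alpha_\tau(u)=P_{U^\alpha}(\tau)+iT^{2\alpha}P_{\widetilde U^\alpha}(\tau),\qquad f^\alpha_\tau(v)=P_{V^\alpha}(\tau)+iT^{-2\alpha-1}P_{\widetilde V^\alpha}(\tau).$$
Recall that $[f]=\re f(u)\re f(v)+\im f(u)\im f(v)$. As $T\to\infty$, we thus have the following coefficientwise limits of quadratic polynomials in our coordinates:
\begin{align*}
[f^\alpha_\tau]&\longrightarrow P_{U^\alpha}(\tau)P_{V^\alpha}(\tau)&&(1\leq\alpha\leq B),\\
T^{-1}[f^\alpha_\tau+f^{\alpha+1}_\tau]&\longrightarrow P_{\widetilde U^{\alpha+1}}(\tau)P_{\widetilde V^\alpha}(\tau)&&(1\leq\alpha<B),\\
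T^{-2}[f^1_\tau+it_2]&\longrightarrow P_{\widetilde U^1}(\tau),\\
T^{-1}[f^B_\tau+iT^{2B+2}t_1]&\longrightarrow P_{\widetilde V^B}(\tau).
\end{align*}
Our system consists of the functionals in the first two lines for $\tau=\tau_1,\dots,\tau_{2b}$ and those in the last two lines for $\tau=\tau_1,\dots,\tau_b$. Their number is $2bB+2b(B-1)+2b=4(n_0-2)$, as required.

The limiting equations are $2B-1=p$ copies of \eqref{E:block} in disjoint sets of variables, together with invertible affine equations for the remaining variables $\widetilde U^1$ and $\widetilde V^B$. For large $T$, the system therefore has a regular solution within $\eta$ of each of the limiting solutions, in these coordinates. Fix such a $T$. We take as $\Lambda_1,\dots,\Lambda_p$ the functionals $z\mapsto-z^\alpha_1$ for $\alpha\leq B$ and $z\mapsto iT^{2\alpha+1}z_1^\alpha$ for $\alpha<B$. Their real parts at $v$ are $-V_1^\alpha$ and $-\widetilde V_1^\alpha$.
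\end{proof}

We now turn this system into a Parseval frame whose solutions approximate a lattice. Let $(e_j)_{j=1}^n$ be the unit vector basis, and for $w\in\R^p$ write $\widehat w=\sum_{l=1}^pw_le_{l+1}$.

\begin{prop}\label{P:lattice}
Let $b$ and $M$ be as in Lemma \ref{L:sums}, let $p$ and $n_0$ be as in Lemma \ref{L:blocks}, and let $n\geq n_0+p$. For every $\eta>0$ there are a Parseval frame $(x_j)_{j=1}^d$ of $\F^n$ and $\vp_0>0$ with the following property. If $\sum_{j=1}^d\|x_j-y_j\|^2<\vp_0$ and $w\in\{-M,\dots,M\}^p$, then there are $u,v\in\F^n$ with
$$\|u-e_1\|<\eta,\qquad\|v-\widehat w\|<\eta,\qquad\re\big(\langle u,y_j\rangle\overline{\langle v,y_j\rangle}\big)=0\quad\textrm{for }1\leq j\leq d.$$
\end{prop}

\begin{proof}
Apply Lemma \ref{L:blocks} to a small nonzero translate of the numbers from Lemma \ref{L:sums}. We obtain a system on $\F^{n_0}$ which has, for each $w$, a regular solution such that the numbers $\lambda_l=\re\Lambda_l(v)$ are all nonzero and $\|(\lambda_l)_{l=1}^p-w\|<\eta$.

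We first copy the numbers $\lambda_l$ into new coordinates. Let $s_1,\dots,s_{n-n_0}$ be the last $n-n_0$ coordinate functionals of $\F^n$. For $l>p$ set $\Lambda_l=t_2$ and $\lambda_l=1$. For each $l$ we add the functionals $s_l$ and $Rt_1+s_l-\Lambda_l$ to the system, where $R>0$. If $\F=\C$ we also add $s_l+it_1$ and $s_l+it_2$. On $\mathcal P_n$ we have that
\begin{gather*}
\lim_{R\to\infty}R^{-1}[Rt_1+s_l-\Lambda_l]=\re s_l(v)-\re\Lambda_l(v),\\
[s_l+it_1]=[s_l]+\im s_l(v),\qquad[s_l+it_2]=[s_l]+\im s_l(u).
\end{gather*}
Each of our solutions extends to a solution of the limiting equations by setting $s_l(u)=0$ and $s_l(v)=\lambda_l$. At this point the differential of $[s_l]$ is $\lambda_l$ times that of $\re s_l(u)$, so the Jacobian is block triangular and invertible. Thus for large $R$ we have a system on $\F^n$ with regular solutions $(u_w,v_w)$ such that
\begin{equation}\label{E:near}
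\|(s_l(v_w))_{l=1}^p-w\|<\eta.
\end{equation}

Next we add $t_1$ and $t_2$, and also $t_1+it_2$ if $\F=\C$. The list now has exactly $d$ functionals. Enlarge $\mathcal P_n$ to a $d$-dimensional space by allowing
$$t_1(u)=1,\qquad t_2(u)=c_1,\qquad t_1(v)=c_2,\qquad t_2(v)=1+ic_3,$$
where the $c_\nu$ are real and $c_3$ is omitted if $\F=\R$. Then $[t_1]=c_2$, $[t_2]=c_1$, and $[t_1+it_2]=c_1+c_2-c_3$. Hence the $d$ equations have invertible Jacobian at each $(u_w,v_w)$. These pairs are therefore {\em persistent}: given a neighborhood of the pair, every sufficiently small perturbation of the $d$ functionals has a solution in that neighborhood. Persistence is preserved by linear changes of variables, by multiplying functionals by positive numbers, and by multiplying $u$ by a positive number.

The $d$ functionals span the dual of $\F^n$, since moving $u$ along a common null vector would contradict regularity. Extend $t_1,s_1,\dots,s_p$ to a basis using members $g_1,\dots,g_{n-p-1}$ of the list. For $\rho>0$ define the isomorphism
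$$\Phi z=\big(\rho^{-1}t_1(z),s_1(z),\dots,s_p(z),\rho g_1(z),\dots,\rho g_{n-p-1}(z)\big).$$
Replace each functional $f$ by $f\circ\Phi^{-1}$ and each pair by $(\rho\Phi u_w,\Phi v_w)$. As $t_1(u_w)=1$ and $t_1(v_w)=0$, it follows from \eqref{E:near} that for small $\rho$ the new pairs satisfy
\begin{equation}\label{E:near2}
\|u_w-e_1\|<\eta\qquad\textrm{and}\qquad\|v_w-\widehat w\|<\eta.
\end{equation}

The vectors representing the new functionals include positive multiples of $e_1,\dots,e_n$. Normalize these $n$ vectors and multiply all the others by $\sigma>0$. The resulting frame $(z_j)_{j=1}^d$ has frame operator $S=\sum z_jz_j^*$ tending to the identity as $\sigma\to0$. The frame $x_j=S^{-1/2}z_j$ is Parseval and has the persistent pairs $(S^{1/2}u_w,S^{1/2}v_w)$, which satisfy \eqref{E:near2} for small $\sigma$. There are finitely many $w$, so a single $\vp_0$ works for all of them.
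\end{proof}

The last ingredient is a form of Dirichlet's box principle which produces a long integer vector. We write $\|A\|_{HS}$ for the Hilbert--Schmidt norm.

\begin{lem}\label{L:box}
Let $A$ be a real $k\times p$ matrix and let $M\in\N$. There is $w\in\{-M,\dots,M\}^p$ with $\|w\|\geq\sqrt p$ and $\|Aw\|\leq12M(5/M)^{p/k}\|A\|_{HS}$.
\end{lem}

\begin{proof}
We may assume that $\|A\|_{HS}=1$. Let $\rho=6(5/M)^{p/k}$. If $\rho>1$, then by averaging some $w\in\{-1,1\}^p$ has $\|Aw\|\leq1$, which suffices. Suppose that $\rho\leq1$, and let $z$ be uniform in $\{1,\dots,M\}^p$. As $\E\|A(z-\E z)\|^2\leq M^2/12$, at least $\frac{11}{12}M^p$ of these points are mapped by $A$ into one ball of radius $M$. That ball can be covered by at most $(3/\rho)^k=2^{-k}(M/5)^p$ balls of radius $\rho M$. Hence more than $5^p$ points are mapped into a single small ball.

The number of $w\in\Z^p$ with $\|w\|^2\leq p$ is at most $e^p(\sum_{j\in\Z}e^{-j^2})^p<5^p$. Thus two of our points have a difference $w$ with $\|w\|>\sqrt p$, and $\|Aw\|\leq2\rho M$.
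\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
Let $a=\lceil\sqrt{r\log(2r)}\rceil+2$, and let $b$ and $M$ be as in Lemma \ref{L:sums}. All implied constants below are universal.

Suppose first that $d<6(2b+4)$. As $r\leq d+1$, we have that $b=O(\sqrt{d\log d})$, so $d$, $n$, and $r$ are bounded by a universal constant. Let $X$ consist of the unit vector basis and $m-n$ zero vectors. Testing the pair $(e_1\pm e_2)/2$ gives $L(Y)\leq\sqrt{2\vp}$, which proves the theorem in this case if $K$ is large enough.

Now suppose that $d\geq6(2b+4)$. Let $p$ be the largest integer, odd if $\F=\C$, for which $n_0+p\leq n$. By \eqref{E:dkr} and \eqref{E:n0}, over either field we have that
\begin{equation}\label{E:p}
p\geq\frac d{2b+4}-3\geq\frac d{4b+8}\geq\frac n{4b+8}.
\end{equation}
Set $\mu=12M(5/M)^{p/k}p^{-1/2}$ and $\eta=\frac14\min(1,\mu)$. Take $(x_j)_{j=1}^d$ and $\vp_0$ from Proposition \ref{P:lattice}, and let $x_j=0$ for $d<j\leq m$.

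Suppose that $\sum_{j=1}^m\|x_j-y_j\|^2<\vp\leq\vp_0$. For $j>d$ choose a unimodular $\omega_j\in\F$ with $\omega_j\langle e_1,y_j\rangle\geq0$. Define a real $k\times p$ matrix $A$ by
$$Aw=\big(\re(\omega_j\langle\widehat w,y_j\rangle)\big)_{j=d+1}^m.$$
Then $\|A\|_{HS}^2\leq\sum_{j>d}\|y_j\|^2<\vp$. Lemma \ref{L:box} gives $w\in\{-M,\dots,M\}^p$ with $\|w\|\geq1$ and $\|Aw\|\leq\mu\sqrt\vp\|w\|$. Let $u,v$ be given by Proposition \ref{P:lattice} for this $w$, and set
$$z_\pm=u\pm v/\|w\|\qquad\textrm{and}\qquad z'_\pm=e_1\pm\widehat w/\|w\|.$$
We have that $\|z_\pm-z'_\pm\|<2\eta$. The vectors $z'_\pm$ are orthogonal and have norm $\sqrt2$, so
$$\min_{|\lambda|=1}\|z_+-\lambda z_-\|\geq2-4\eta\geq1.$$
For $j\leq d$ we have $|\langle z_+,y_j\rangle|=|\langle z_-,y_j\rangle|$. For the remaining indices, note that if $\alpha\in\R$ and $c\in\F$, then
$$\big||\alpha+c|-|\alpha-c|\big|=\big||\alpha+c|-|\alpha-\overline c|\big|\leq2|\re c|.$$
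It follows that
\begin{align*}
L(Y)&\leq\Big(\sum_{j>d}\big||\langle z_+,y_j\rangle|-|\langle z_-,y_j\rangle|\big|^2\Big)^{1/2}\\
&\leq\Big(\sum_{j>d}\big||\langle z'_+,y_j\rangle|-|\langle z'_-,y_j\rangle|\big|^2\Big)^{1/2}+4\eta\sqrt\vp&&\textrm{as }\sum_{j>d}\|y_j\|^2<\vp,\\
&\leq2\|Aw\|/\|w\|+4\eta\sqrt\vp\leq3\mu\sqrt\vp\\
&\leq36M\sqrt{4b+8}\,(5/M)^{p/k}\sqrt{\vp/n}&&\textrm{by \eqref{E:p}.}
\end{align*}
The factor $36M\sqrt{4b+8}$ is $2^{O(a)}$. Furthermore, $\log_2(M/5)\geq2a-5>0$, $b=a+O(\log a)$, and $d/k=r-1$. Hence \eqref{E:p} gives
$$\frac pk\log_2\frac M5\geq(r-1)\frac{2a-5}{2b+4}-6a=r-O\Big(a+\frac{r\log a}a\Big).$$
By our choice of $a$, both $a$ and $r\log(a)/a$ are $O(\sqrt{r\log(2r)})$. Thus
$$L(Y)\leq2^{-r+K\sqrt{r\log(2r)}}\sqrt{\vp/n}$$
for a universal constant $K$. Every stability constant of $Y$ is at least $1/L(Y)$, which completes the proof.
\end{proof}

\noindent{\em Note on Section \ref{S:lower}.} The implicit function theorem was used to make a single ambiguity of $4n-5$ vectors persist under perturbation by Z. Li, {\em Resolution of Vinzant's conjecture on phase retrieval injectivity}, arXiv:2606.17922. Proposition \ref{P:lattice} uses the same mechanism for exponentially many ambiguities in prescribed positions.

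\end{document}
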